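\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\transp}{\mathsf T}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newenvironment{cpf}
{\begin{trivlist} \item[] {\em Proof of claim. }}
{\hfill$\diamond$ \end{trivlist}}

\begin{document}

\begin{frontmatter}

\title{The Convergence of the $k$-aggregation Closure for Covering Sets}
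\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A covering set may have infinitely many constraints, so its description does not tell us how large $k$ must be for the $k$-aggregation closure to reach or approximate the integer hull. We show that this closure equals the integer hull for every covering set in $\R^n$ if and only if $k\ge 2^n-n$. In general, the worst-case gap between the two has order $1+n/\ln(k+1)$. It is $(1+o(1))\,n/(\ee\ln k)$ when $k$ tends to infinity subexponentially in $n$, and it tends to $1$ exactly when $k\ge 2^{n-o(n)}$. The threshold comes from a Helly-type theorem for hulls. With $n$ integer and $d$ continuous variables, a mixed-integer hull is the intersection of the hulls given by $(d+1)2^n-n-d$ constraints at a time, and this number is optimal.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Many cutting-planes are obtained by keeping a few constraints of a problem and convexifying the integer points that satisfy them. Knapsack cuts, cuts from corner polyhedra and multi-row cuts all arise in this way. How many constraints must be kept at a time, if the resulting cuts are to describe the whole integer hull?

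\begin{definition}
Let $S=\Z^n\times\R^d$. The \textbf{mixed-integer hull} of a set $X\subseteq\R^{n+d}$ is $X_S:=\conv(X\cap S)$. When $d=0$ we call it the \textbf{integer hull} and write $X_I$.
\end{definition}

For finitely many convex constraints, the answer is the following.

\begin{theorem}
\label{theo: helly}
Let $S=\Z^n\times\R^d$ with $n+d\ge1$, and let $h(n,d):=(d+1)2^n-n-d$. For all convex sets $C_1,\ldots,C_m\subseteq\R^{n+d}$,
\begin{equation}
\label{eq: helly}
\Big(\bigcap_{j\in[m]}C_j\Big)_S=\bigcap_{J\subseteq[m],\ |J|\le h(n,d)}\Big(\bigcap_{j\in J}C_j\Big)_S .
\end{equation}
The number $h(n,d)$ cannot be decreased, even for rational half-spaces.
\end{theorem}

The Helly theorem of Doignon, Bell and Scarf \cite{doignon,bell77,scarf}, in its mixed-integer form \cite{hoffman,aw}, shows that $(d+1)2^n-1$ constraints preserve the optimal value of a linear objective; see \cite[Proposition~1.2]{aw}. Theorem~\ref{theo: helly} says that the hull needs exactly $n+d-1$ fewer. For polyhedra, the bound $h(1,d)=d+1$ follows from the theorem of Andersen, Cornu\'ejols and Li on split cuts and basic relaxations \cite{acl}. The bound $h(2,0)=2$ is due to Bell and Fisher \cite{bell74,bellfisher}, with another proof by Basu and Jiang \cite{basujiang}. Bell's memorandum \cite{bell74} derives the planar case from results on pure integer programs in higher dimensions. We know it only from its abstract and from \cite{basujiang}, and we therefore claim no priority for the upper bound when $d=0$.

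\subsection{$k$-aggregation Closure}

A \emph{covering set} is a non-empty set
$$Q=\{x\in\R^n_+\mid (a^i)^\transp x\ge b_i\ \ \forall i\in \mathcal I\},$$
where $a^i\in\R^n_+$, $b_i\ge0$ and $\mathcal I$ may be infinite. Equivalently, $Q$ is a non-empty closed convex subset of $\R^n_+$ with $Q+\R^n_+=Q$. For $k\ge1$, let $\mathcal C^k(Q)$ consist of the polyhedra cut out of $\R^n_+$ by at most $k$ valid inequalities of $Q$. The \emph{$k$-aggregation closure}, introduced by Bodur et al.~\cite{bodur}, is
$$\A_k(Q):=\bigcap_{C\in\mathcal C^k(Q)}C_I .$$

Its polyhedrality was studied by Pashkovich et al.~\cite{ppp} for packing and covering polyhedra, by Del Pia et al.~\cite{dglz} for packing sets, and by Zhu \cite{zhu} for covering sets. These papers fix $k$. We look instead at the whole chain
$$\A_1(Q)\supseteq\A_2(Q)\supseteq\cdots\supseteq Q_I .$$
For a polyhedron with $m$ rows, the chain reaches $Q_I$ by step $m$. For the covering sets of \cite{zhu} there is no such $m$, and the natural parameter is the dimension. We ask when the chain reaches $Q_I$, and how fast it approaches $Q_I$ before then.

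\begin{theorem}
\label{theo: exact}
Let $n,k\ge1$. Then $\A_k(Q)=Q_I$ for every covering set $Q\subseteq\R^n_+$ iff $k\ge 2^n-n$.
\end{theorem}

So the covering structure, the free non-negativity constraints and the freedom to aggregate do not save a single row over Theorem~\ref{theo: helly}.

To measure the speed of convergence, define
$$\gamma(n,k):=\inf\{\gamma\ge1\mid \gamma\,\A_k(Q)\subseteq Q_I\text{ for every covering set }Q\subseteq\R^n_+\}.$$
This is the worst ratio between the minimum of a non-negative objective over $Q_I$ and its minimum over $\A_k(Q)$. For $\alpha>1$ let
$$\beta(\alpha):=1+\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}.$$
This function decreases continuously and strictly from $2$ to $1$.

\begin{theorem}
\label{theo: gap}
\leavevmode
\begin{enumerate}
\item[(i)] $\gamma(n,k)=\Theta\big(1+n/\ln(k+1)\big)$, uniformly over all $n,k\ge1$.
\item[(ii)] If $k\to\infty$ and $n/\ln k\to\infty$, then $\gamma(n,k)=(1+o(1))\,\dfrac{n}{\ee\ln k}$.
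\item[(iii)] If $k_n^{1/n}\to\beta(\alpha)$ for some $\alpha>1$, then $\alpha-o(1)\le\gamma(n,k_n)\le\alpha+1+o(1)$.
\item[(iv)] $\gamma(n,k_n)\to1$ as $n\to\infty$ iff $\liminf k_n^{1/n}\ge2$.
\end{enumerate}
\end{theorem}

Bodur et al.~\cite[Theorem~5]{bodur} used the $O(\log k)$ integrality gap of $k$-row covering programs to bound the aggregation rank from below. That argument already gives the order of the lower bound in (i). To our knowledge, the matching upper bound and parts (ii)--(iv) are new. The function $\beta$ comes from the work of Esmer et al.~\cite{esmer22,esmer23} on approximating monotone subset minimization problems by membership queries. We use one of their lemmas for the upper bound in (iii), and nowhere else.

Sect.~\ref{sec: helly} treats Theorem~\ref{theo: helly}. We prove Theorem~\ref{theo: exact} in Sect.~\ref{sec: exact} and Theorem~\ref{theo: gap} in Sect.~\ref{sec: gap}.

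\paragraph{Notation}
We write $\N=\{0,1,\ldots\}$ and $[n]=\{1,\ldots,n\}$. The unit vectors are $e^j$, the all-ones vector is $\one$, and $\ee$ is Euler's number. Vector inequalities and $\lceil x\rceil$ are understood componentwise. For $T\subseteq[n]$ we put $c(T):=\sum_{i\in T}c_i$. For a covering set $Q$ and $c>0$, we put $\opt_c(Q):=\min\{c^\transp z\mid z\in Q\cap\Z^n\}$.

\section{A Helly-type Theorem for Mixed-Integer Hulls}
\label{sec: helly}

Throughout this section, $S=\Z^n\times\R^d$ and $N=n+d$.

\subsection{Proof of the Identity in Theorem~\ref{theo: helly}}

We start from the following known result.

\begin{theorem}[Mixed-integer Helly Theorem, \cite{hoffman} and Theorem 1.1 in \cite{aw}]
\label{theo: mixed}
If finitely many convex sets in $\R^N$ have no common point in $S$, then some subfamily of at most $(d+1)2^n$ of them has no common point in $S$.
\end{theorem}

In the usual application to optimization, one adds to the family a single set that expresses an improvement of the objective. At a facet we can add $N$ sets, none of which can be discarded.

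\begin{lemma}
\label{lem: anchor}
Let $C_1,\ldots,C_m$ be convex sets and let $Y=S\cap\bigcap_jC_j$. Let $G$ be an open half-space that is disjoint from $Y$ and whose boundary contains $N$ affinely independent points of $Y$. Then $S\cap G\cap\bigcap_{j\in J}C_j=\emptyset$ for some $J\subseteq[m]$ with $|J|\le h(n,d)$.
\end{lemma}

\begin{proof}
Call these points $f^1,\ldots,f^N$, and put
$$D_i:=G\cup\conv\{f^l\mid l\ne i\},\qquad i\in[N].$$
Each $D_i$ is convex. The facets of a simplex have no common point, so $\bigcap_iD_i=G$. Hence $C_1,\ldots,C_m,D_1,\ldots,D_N$ have no common point in $S$. By Theorem~\ref{theo: mixed}, the same holds for a subfamily of at most $(d+1)2^n$ sets. This subfamily includes every $D_i$, because $f^i$ lies in all the other sets. So it includes at most $(d+1)2^n-N$ of the $C_j$.
\end{proof}

The hull may be empty or of low dimension, and then the required points do not exist. We handle this by enlarging the sets, in the spirit of Bell's proof \cite{bell77} of Doignon's theorem.

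\begin{definition}
Convex sets $C_1,\ldots,C_m$ with $m\ge2$ form a \textbf{critical family} for a point $x$ if $x\notin(\bigcap_iC_i)_S$, while $x\in(\bigcap_{i\ne j}C_i)_S$ for every $j\in[m]$.
\end{definition}

\begin{lemma}
\label{lem: critical}
A critical family has at most $h(n,d)$ members.
\end{lemma}

\begin{proof}
We use induction on $n$. If $n=0$, every convex set is its own hull, so there are no critical families.

Let $n\ge1$, and fix $x$ and $m$. For a critical family $C_1,\ldots,C_m$ for $x$, let $Y:=S\cap\bigcap_iC_i$. Let $L$ be the smallest affine subspace of the form $L'\times\R^d$ that contains $Y\cup\{x\}$. Choose the family so that $\dim L$ is as large as possible.

We may assume that the $C_i$ are polytopes. Indeed, take finite sets $X_j\subseteq S\cap\bigcap_{i\ne j}C_i$ with $x\in\conv(X_j)$, and a finite set $Y_0\subseteq Y$ with $\aff(Y_0)=\aff(Y)$. Replacing each $C_i$ by its subset $\conv(Y_0\cup\bigcup_{j\ne i}X_j)$ preserves both criticality and $L$.

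\begin{claim}
\label{claim: restrict}
For every $j\in[m]$, we have $x\in(L\cap\bigcap_{i\ne j}C_i)_S$.
\end{claim}

\begin{cpf}
Let $W:=S\cap\bigcap_{i\ne j}C_i$, and suppose that $x\notin\conv(W\cap L)$. Since $x\in\conv(W)$, the set $W\setminus L$ is non-empty. It is compact, being a union of finitely many polytopes $W\cap(\{u\}\times\R^d)$ with $u\in\Z^n$. Let $s$ be a point of $W\setminus L$ nearest to $C_j$. Its distance $\delta$ from $C_j$ is positive, because $W\cap C_j=Y\subseteq L$. The set
$$C_j':=\{y\mid\dist(y,C_j)<\delta\}\cup\{s\}$$
is convex and contains $C_j$, and
$$Y\cup\{s\}\subseteq W\cap C_j'\subseteq(W\cap L)\cup\{s\}.$$
Since $x\in L$ and $s\notin L$, a convex combination of points of $(W\cap L)\cup\{s\}$ that equals $x$ must give weight zero to $s$. Thus $x\notin\conv(W\cap C_j')$. Replacing $C_j$ by $C_j'$ therefore gives a critical family with a larger $L$, a contradiction.
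\end{cpf}

\noindent\textbf{Case 1}: $L\ne\R^N$. Both $Y$ and, by Claim~\ref{claim: restrict}, the point $x$ lie in $\aff(L\cap S)$. Hence $L=\aff(L\cap S)$, and $L'\cap\Z^n$ is a translate of a lattice of rank $n':=\dim L'<n$. So some affine isomorphism from $L$ to $\R^{n'+d}$ maps $L\cap S$ onto $\Z^{n'}\times\R^d$. By Claim~\ref{claim: restrict}, the images of the sets $C_i\cap L$ form a critical family. Induction gives $m\le h(n',d)\le h(n,d)$.

\smallskip
\noindent\textbf{Case 2}: $L=\R^N$. Then $Y\ne\emptyset$. For $\varepsilon>0$ put
$$C_i^\varepsilon:=C_i+(\{0\}\times[-\varepsilon,\varepsilon]^d),\qquad Y^\varepsilon:=S\cap\bigcap_iC_i^\varepsilon .$$
The compact sets $Y^\varepsilon$ decrease to $Y$ as $\varepsilon\to0$. Some open half-space contains $Y$ but not $x$, and it contains $Y^\varepsilon$ when $\varepsilon$ is small. For such an $\varepsilon$, the sets $C_i^\varepsilon$ form a critical family for $x$, and $\aff(Y^\varepsilon\cup\{x\})=\R^N$.

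Now $\conv(Y^\varepsilon)$ is a polytope of dimension $N$ or $N-1$, with vertices in $Y^\varepsilon$. In the first case, take the hyperplane of a facet whose inequality $x$ violates. In the second case, take the hyperplane $\aff(Y^\varepsilon)$. Let $G$ be the open side of this hyperplane that contains $x$. Lemma~\ref{lem: anchor} gives $J$ with $|J|\le h(n,d)$ and $x\notin(\bigcap_{j\in J}C_j^\varepsilon)_S$. Criticality forces $J=[m]$.
\end{proof}

\begin{proof}[Proof of \eqref{eq: helly}]
The inclusion $\subseteq$ is clear. Let $x$ lie outside the left-hand side, and take an inclusion-minimal $J$ with $x\notin(\bigcap_{j\in J}C_j)_S$. Either $|J|=1\le h(n,d)$, or $\{C_j\}_{j\in J}$ is critical for $x$ and Lemma~\ref{lem: critical} applies.
\end{proof}

\subsection{Optimality of the Number $h(n,d)$}

Both of our extremal examples use the following fact.

\begin{observation}
\label{obs: below}
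Let $F$ consist of $N$ affinely independent points of $\{y\in\R^N\mid y_N=0\}$, and let $Z$ be a finite subset of $\{y\mid y_N<0\}$. Then some point $x$ with $x_N<0$ lies in $\conv(F\cup\{z\})$ for every $z\in Z$.
\end{observation}

Indeed, subtract $\varepsilon e^N$ from the barycenter of $F$. With respect to $F\cup\{z\}$, the resulting point has barycentric coordinate $\varepsilon/|z_N|$ at $z$, and its other coordinates tend to $1/N$ as $\varepsilon\to0$.

\begin{proof}[Proof of optimality in Theorem~\ref{theo: helly}]
For $d=0$ and $n=1$ there is nothing to prove, as $h(1,0)=1$. For $d=0$ and $n\ge2$, use the inequalities of the polyhedron in Proposition~\ref{prop: lower} below, whose proof does not use Theorem~\ref{theo: helly}.

For $d\ge1$ we adapt the standard examples for Helly numbers \cite{hoffman,aw}. For each $u\in\{0,1\}^n$, choose a set $V_u$ of $d+1$ affinely independent integer points of $\{u\}\times\R^d$ with $y_N\le0$. Arrange that the number of points of $V_u$ with $y_N=0$ is $d$ if $u=0$, is $1$ if $u$ is a unit vector, and is $0$ otherwise. Let
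$$V:=\bigcup_uV_u,\qquad F:=\{y\in V\mid y_N=0\},\qquad Z:=V\setminus F .$$
Then $F$ consists of $N$ affinely independent points, and $|Z|=h(n,d)$. For $z\in Z$ put $C_z:=\conv(V\setminus\{z\})$.

A point of $S\cap\conv(V)$ lies over a vertex $u$ of the cube. It therefore has a unique representation as a convex combination of $V$, supported on $V_u$. If the point lies in $C_z$, then $z$ has coefficient zero. Hence $y_N=0$ on $(\bigcap_{z\in Z}C_z)_S$.

Describe each $C_z$ by finitely many rational inequalities, and consider the system of all of them. Any $h(n,d)-1$ of these inequalities include none from some $C_z$, so they hold on $F\cup\{z\}$. Their hull then contains the point $x$ of Observation~\ref{obs: below}, while the hull of the whole system does not.
\end{proof}

\section{Exactness of the $k$-aggregation Closure}
\label{sec: exact}

We will repeatedly separate points from $Q_I$ by strictly positive objectives.

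\begin{lemma}
\label{lem: separate}
Let $Q$ be a covering set. Then $Q_I$ is a rational polyhedron with $Q_I+\R^n_+=Q_I$. For each $x\notin Q_I$, there is an integer vector $c>0$ with $c^\transp x<\opt_c(Q)$.
\end{lemma}

\begin{proof}
Rounding up shows that $Q\cap\Z^n\ne\emptyset$. By Dickson's Lemma \cite{dickson}, every subset of $\N^n$ has finitely many minimal elements. So $Q\cap\Z^n=E+\N^n$ for a finite set $E$, and $Q_I=\conv(E)+\R^n_+$. Thus some rational $c\ge0$ strictly separates $x$ from $Q_I$. Add a small positive rational multiple of $\one$ to $c$, and clear denominators.
\end{proof}

Theorem~\ref{theo: exact} is the combination of the next two propositions.

\begin{proposition}
\label{prop: upper}
If $k\ge2^n-n$, then $\A_k(Q)=Q_I$ for every covering set $Q\subseteq\R^n_+$.
\end{proposition}

\begin{proposition}
\label{prop: lower}
For each $n\ge2$, there is a rational covering polyhedron $Q\subseteq\R^n_+$ such that $\A_k(Q)\ne Q_I$ for all $k<2^n-n$.
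\end{proposition}

\subsection{Proof of Proposition~\ref{prop: upper}}

\begin{proof}[Proof of Proposition~\ref{prop: upper}]
Let $x\in\R^n_+\setminus Q_I$, and take $c$ from Lemma~\ref{lem: separate}. The set $B:=\{z\in\N^n\mid c^\transp z<\opt_c(Q)\}$ is finite, non-empty and disjoint from $Q$. For each $z\in B$ choose $C_z\in\mathcal C^1(Q)$ with $z\notin C_z$. Then $c^\transp y\ge\opt_c(Q)$ on $(\bigcap_{z\in B}C_z)_I$, so this hull misses $x$. By \eqref{eq: helly}, some intersection $C$ of at most $2^n-n$ of the sets $C_z$ has $x\notin C_I$. Hence $x\notin\A_k(Q)$.
\end{proof}

\begin{remark}
Infinitely many relaxations may be needed. For $Q=\{x\in\R^2_+\mid x_1x_2\ge1\}$, the inequality $x_2\ge1$ is valid for $\A_2(Q)=Q_I$. Yet every $C\in\mathcal C^2(Q)$ contains $(M,0)$ for all large $M$, so no finite set of aggregation cuts implies it. The cone generated by these cuts is thus not closed, contrary to \cite[Proposition~3]{zhu}.

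The polyhedrality theorem of \cite{zhu}, which we do not use, remains true. To see this, let $\mathcal U$ be the closure of $\{C\cap\Z^n\mid C\in\mathcal C^k(Q)\}$ in the product topology of $\{0,1\}^{\N^n}$. Suppose that $U_i\to U$ in $\mathcal U$, and that $x$ is a convex combination of $n+1$ points of each $U_i$. Along a subsequence the weights converge, and each of the points is either constant or tends to infinity with vanishing weight. So $x\in\conv(U)+\R^n_+=\conv(U)$. Hence $\A_k(Q)=\bigcap_{U\in\mathcal U}\conv(U)$. Since $\mathcal U$ is closed under intersections of chains, its minimal members suffice in this intersection. There are finitely many of them, because antichains of upward closed subsets of $\N^n$ are finite \cite{maclagan}.
\end{remark}

\subsection{Proof of Proposition~\ref{prop: lower}}

We place $2^n-n$ integer points beyond one facet of the integer hull, so that no valid inequality removes two of them. The example has a narrow recession cone, which a change of lattice basis turns into $\R^n_+$.

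\begin{proof}[Proof of Proposition~\ref{prop: lower}]
For $u\in\{0,1\}^{n-1}$, let
$$V_u:=\begin{cases}\{(u,0),(u,-1)\}&\text{if $u$ has at most one zero entry},\\ \{(u,-1),(u,-2)\}&\text{otherwise}.\end{cases}$$
Put $V:=\bigcup_uV_u$, $F:=\{y\in V\mid y_n=0\}$ and $Z:=V\setminus F$. Then $F$ consists of $n$ affinely independent points, and $|Z|=2^n-n$. Every $p\in V$, and hence every $p\in\conv(V)$, satisfies
\begin{equation}
\label{eq: V}
p_n\ge-2\qquad\text{and}\qquad p_n\ge-1-\sum_{i<n}(1-p_i).
\end{equation}

Consider the open convex cone
$$O:=\Big\{r\in\R^n\ \Big|\ r_1,\ldots,r_{n-1}>0,\ \sum_{i<n}r_i<r_n\Big\}.$$
Let $g^1:=(1,\ldots,1,n)\in O$, and let $g^i:=Mg^1+e^i$ for $2\le i\le n$, where the integer $M$ is so large that all $g^i$ lie in $O$. These vectors form a basis of $\Z^n$, because $g^1,e^2,\ldots,e^n$ do. Let $K$ be the cone that they generate, so that $K\setminus\{0\}\subseteq O$.

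\begin{claim}
\label{claim: unique}
Suppose that $z=p+r$ is an integer point with $z_n<0$, where $r\in K$ and $p=\sum_{v\in V}\lambda_vv$ is a convex combination. Then $z\in Z$ and $\lambda_z=1$.
\end{claim}

\begin{cpf}
Assume first that $r\ne0$, so $r\in O$. By \eqref{eq: V}, $r_n=z_n-p_n\le1$. For $i<n$ this gives $0<r_i<1$, hence $0<z_i<2$, and hence $z_i=1$ and $1-p_i=r_i$. The second inequality in \eqref{eq: V} now gives
$$z_n\ge-1-\sum_{i<n}r_i+r_n>-1,$$
a contradiction. So $r=0$. Then $u:=(z_1,\ldots,z_{n-1})$ is a vertex of the cube, and $\lambda$ is supported on $V_u$. The two points of $V_u$ are consecutive integer points of a line, so $z$ is one of them and has weight $1$.
\end{cpf}

Define
$$P:=\conv\Big(F\cup\Big\{\frac{z+z'}2\ \Big|\ z,z'\in Z,\ z\ne z'\Big\}\Big)+K .$$
Every point of the first summand is a convex combination of $V$ in which each point of $Z$ has weight at most $1/2$. By Claim~\ref{claim: unique}, the inequality $y_n\ge0$ is valid for $P_I$. So the point $x$ of Observation~\ref{obs: below} is not in $P_I$.

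On the other hand, a valid inequality of $P$ holds on $F$. It fails for at most one point of $Z$, because all midpoints of pairs from $Z$ lie in $P$. Therefore any $k<2^n-n$ valid inequalities hold on $F\cup\{z\}$ for some $z\in Z$, and $x\in\conv(F\cup\{z\})$.

Finally, let $\Phi$ be the linear map that sends each $g^i$ to $e^i$, followed by an integer translation chosen so that $\Phi(V)\subseteq\N^n$. Then $\Phi(\Z^n)=\Z^n$, and $Q:=\Phi(P)$ is a rational covering polyhedron. The last two paragraphs show that $\Phi(x)\in\A_k(Q)\setminus Q_I$ for all $k<2^n-n$.
\end{proof}

\section{The Gap of the $k$-aggregation Closure}
\label{sec: gap}

Theorem~\ref{theo: gap} rests on the following three propositions.

\begin{proposition}
\label{prop: gap_lower}
Let $0\le\ell<n$ and $0\le t\le n$ be integers with $k\binom{\ell}{t}\le\binom nt$. Then
$$\gamma(n,k)\ge\frac{\ell+1}{t+n/(n-\ell)} .$$
\end{proposition}

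\begin{proposition}
\label{prop: gap_upper}
\leavevmode
\begin{enumerate}
\item[(a)] $\gamma(n,k)\le n+1$ for all $n,k\ge1$.
\item[(b)] For every integer $m\ge1$ with $2m^2<k$,
$$\gamma(n,k)\le3+\frac{2n}{m}+\Big(1+\frac1m\Big)^2\frac{n}{\ee\ln(k/(2m^2))} .$$
\item[(c)] If $\alpha>1$ and $\liminf k_n^{1/n}>\beta(\alpha)$, then $\gamma(n,k_n)\le\alpha+1$ for all large $n$.
\end{enumerate}
\end{proposition}

\begin{proposition}
\label{prop: gap_near}
If $r$ is an integer with $1\le r<n/8$, and $k\ge(r+1)2^{n-r}$, then $\gamma(n,k)\le(1-8r/n)^{-1}$.
\end{proposition}

We first deduce the theorem, and prove the propositions afterwards.

\begin{proof}[Proof of Theorem~\ref{theo: gap}]
(i) and (ii). For all $n,k\ge1$ we have
\begin{equation}
\label{eq: lower}
\gamma(n,k)\ge\frac{n}{\ee(\ln k+3)} .
\end{equation}
To see this, put $t=\lceil\ln k\rceil$ and $\ell=\lfloor n/\ee\rfloor$. If $t>n$, the right-hand side is less than $1$. Otherwise $\binom\ell t/\binom nt\le(\ell/n)^t\le1/k$ and $n/(n-\ell)<2$, so Proposition~\ref{prop: gap_lower} applies.

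Proposition~\ref{prop: gap_upper}(b) with $m=\lceil\ln^2k\rceil$ gives
$$\gamma(n,k)\le3+(1+o(1))\frac{n}{\ee\ln k}\qquad\text{as }k\to\infty,$$
uniformly in $n$. With \eqref{eq: lower}, this proves (ii). It also proves (i), since $\gamma\ge1$ and bounded $k$ is covered by Proposition~\ref{prop: gap_upper}(a).

(iii). Let $H(p):=-p\ln p-(1-p)\ln(1-p)$. For any $\alpha>1$, put
$$\rho:=\beta(\alpha)-1=\ee^{-\alpha H(1/\alpha)},\qquad\tau:=\frac{\rho}{1+\rho}.$$
Then $\alpha\tau<\alpha\rho=(1-1/\alpha)^{\alpha-1}<1$. For $t=\lfloor\tau n\rfloor$ and $\ell=\lfloor\alpha\tau n\rfloor$, Stirling's formula gives
$$\frac1n\ln\frac{\binom nt}{\binom\ell t}\longrightarrow H(\tau)-\alpha\tau H(1/\alpha)=H(\tau)+\tau\ln\rho=\ln\beta(\alpha).$$
By Proposition~\ref{prop: gap_lower}, along any sequence of dimensions tending to infinity,
\begin{equation}
\label{eq: exp_lower}
\limsup k_n^{1/n}<\beta(\alpha)\quad\Longrightarrow\quad\liminf\gamma(n,k_n)\ge\alpha .
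\end{equation}
Now (iii) follows by applying \eqref{eq: exp_lower} to every $\alpha'\in(1,\alpha)$, and Proposition~\ref{prop: gap_upper}(c) to every $\alpha'>\alpha$.

(iv). If $\liminf k_n^{1/n}<2$, then \eqref{eq: exp_lower} applies along a subsequence with some $\alpha>1$. Otherwise, fix $0<\varepsilon<1/8$. For large $n$, Proposition~\ref{prop: gap_near} applies with $r=\lfloor\varepsilon n\rfloor$ and gives $\gamma(n,k_n)\le(1-8\varepsilon)^{-1}$. Let $\varepsilon\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop: gap_lower}}

We use a hitting set problem whose right-hand side is so small that aggregation does not help. Integer points are then found by the standard alteration method \cite{alonspencer}.

\begin{proof}[Proof of Proposition~\ref{prop: gap_lower}]
Let $s:=n-\ell$ and
$$Q:=\{x\in\R^n_+\mid x(R)\ge1/n\ \text{ for all }R\subseteq[n]\text{ with }|R|=s\}.$$
An integer point of $Q$ has fewer than $s$ zero entries. So $\one^\transp x\ge\ell+1$ on $Q_I$.

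\begin{claim}
\label{claim: large}
If $a^\transp x\ge b$ is valid for $Q$, then $a\ge0$, and $a_i\ge b$ for at least $s$ indices $i$.
\end{claim}

\begin{cpf}
We have $a\ge0$ because $Q+\R^n_+=Q$. Suppose that $T:=\{i\mid a_i<b\}$ has more than $n-s$ elements. Then $b>0$, and $T$ meets every set of size $s$. So $x:=\frac1n\sum_{i\in T}e^i$ lies in $Q$. But $a^\transp x<|T|b/n\le b$, a contradiction.
\end{cpf}

Let $C\in\mathcal C^k(Q)$. By Claim~\ref{claim: large}, there are sets $R_1,\ldots,R_k$ of size $s$ such that $C$ contains the incidence vector of every set that meets all the $R_j$.

Choose a uniformly random $t$-element subset of $[n]$. It misses each $R_j$ with probability $\binom\ell t/\binom nt\le1/k$. For each $R_j$ that it misses, add a uniformly random element of $R_j$. The resulting set meets all the $R_j$, and it contains any given index with probability at most $\theta:=t/n+1/s$. Its expected incidence vector lies in $C_I$. Since $C_I+\R^n_+=C_I$, we get $\theta\one\in C_I$.

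Hence $\theta\one\in\A_k(Q)$. If $\gamma\theta\one\in Q_I$, then $\gamma\theta n\ge\ell+1$, which is the stated bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop: gap_upper}}

For $c>0$ and $\alpha\ge0$, call a family $\mathcal T$ of subsets of $[n]$ an \emph{$\alpha$-cover} for $c$ if each member $T$ has $c(T)\le\alpha$, and each $Z\subseteq[n]$ with $c(Z)<1$ is contained in a member. The variables of a covering set are unbounded, but by convexity one inequality for each member is enough.

\begin{lemma}
\label{lem: cover}
Suppose that every positive multiple of a positive integer vector in $\R^n$ has an $\alpha$-cover with at most $k$ members. Then $\gamma(n,k)\le\alpha+1$.
\end{lemma}

\begin{proof}
Suppose that $x\in\A_k(Q)$ and $(\alpha+1)x\notin Q_I$. By Lemma~\ref{lem: separate} and scaling, there is a vector $c$ as in the statement with $\opt_c(Q)=\alpha+1$ and $c^\transp x<1$. Let $\mathcal T$ be an $\alpha$-cover for $c$ with at most $k$ members. For $T\in\mathcal T$, consider the polytope
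$$B_T:=\conv\{z\in\N^n\mid\supp(z)\subseteq T,\ c^\transp z<1\}.$$
If $y\in B_T\cap Q$, then $\lceil y\rceil\in Q$ and $c^\transp\lceil y\rceil\le c^\transp y+c(T)<1+\alpha$, which is impossible. So $B_T$ is disjoint from the closed convex set $Q$, and some valid inequality of $Q$ is violated on all of $B_T$.

These inequalities define a set $C\in\mathcal C^k(Q)$. Every $z\in\N^n$ with $c^\transp z<1$ has $c(\supp(z))<1$, so it lies in some $B_T$ and not in $C$. Thus $\opt_c(C)\ge1$, contradicting $x\in C_I$.
\end{proof}

For part (c), the covers are supplied by the following result.

\begin{lemma}[Lemma 4.2 in \cite{esmer23}]
\label{lem: esmer}
Fix $\alpha>1$. For every positive integer vector $c\in\Z^n$, there is a family of at most $\beta(\alpha)^{n+o(n)}$ subsets of $[n]$ such that every $Z\subseteq[n]$ is contained in a member $T$ with $c(T)\le\alpha\,c(Z)$. The bound on the size does not depend on $c$.
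\end{lemma}

Its error term is too large when $k$ is subexponential, so for part (b) we construct the covers directly.

\begin{proof}[Proof of Proposition~\ref{prop: gap_upper}]
In each part we apply Lemma~\ref{lem: cover}. Fix a vector $c$ as in that lemma, and let $T_0:=\{i\mid c_i<1\}$.

(a). The family $\{T_0\}$ is an $n$-cover.

(b). We may assume that $T_0\ne\emptyset$. Put $q:=\lceil n/m\rceil$ and $\lambda:=\ln(k/(2m^2))>0$. List $T_0$ in non-decreasing order of $c_i$. Cut the list into consecutive blocks $T_1,\ldots,T_p$ of size $q$, where the last block may be smaller. Then
$$p\le m,\qquad q\le 1+n/m,\qquad pq\le n+q-1\le(1+1/m)n .$$
Let $w_j$ be the least value of $c_i$ on $T_j$, and let $w_{p+1}:=1$. For $J\subseteq[p]$, write $T_J:=\bigcup_{j\in J}T_j$. The differences $w_{j+1}-w_j$ are non-negative and sum to at most $1$, so
\begin{equation}
\label{eq: block}
c(T_J)\le q\sum_{j\in J}w_{j+1}\le q\,(w(J)+1).
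\end{equation}
If $c(Z)<1$, then $Z\subseteq T_{J_0}$ and $w(J_0)<1$, where $J_0$ indexes the blocks that $Z$ meets.

Fix $J_0\subseteq[p]$ with $w(J_0)<1$. Choose $J\subseteq[p]$ at random, including each $j$ independently with probability $\ee^{-\lambda w_j}$. Then $J\supseteq J_0$ with probability at least $\ee^{-\lambda}$. The variable $w(J\setminus J_0)$ is independent of this event, and its expectation is at most
$$\sum_{j\in[p]}w_j\ee^{-\lambda w_j}\le\frac{p}{\ee\lambda}.$$
By Markov's inequality, it is at most $(1+1/m)p/(\ee\lambda)$ with probability at least $1/(m+1)\ge1/(2m)$. By \eqref{eq: block}, with probability at least $\ee^{-\lambda}/(2m)=m/k$ we therefore have both $J\supseteq J_0$ and
$$c(T_J)\le2q+\Big(1+\frac1m\Big)\frac{pq}{\ee\lambda}\le2+\frac{2n}m+\Big(1+\frac1m\Big)^2\frac{n}{\ee\lambda}=:\alpha .$$
Take $k$ independent copies of $J$. The probability that all of them fail for some $J_0$ is at most $2^m(1-m/k)^k\le(2/\ee)^m<1$. So for some outcome, the sampled sets $T_J$ with $c(T_J)\le\alpha$ form an $\alpha$-cover.

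(c). The conclusion of Lemma~\ref{lem: esmer} is invariant under scaling of $c$. Its members $T$ with $c(T)\le\alpha$ form an $\alpha$-cover, and there are at most $k_n$ of them when $n$ is large.
\end{proof}

\subsection{Proof of Proposition~\ref{prop: gap_near}}

If the $r$ cheapest variables have small total cost, we treat them as continuous. If they do not, the other variables are expensive and can take only few values.

\begin{proof}[Proof of Proposition~\ref{prop: gap_near}]
Put $\eta:=8r/n$. Suppose that $x\in\A_k(Q)$ and $x/(1-\eta)\notin Q_I$. By Lemma~\ref{lem: separate} and scaling, there is $c>0$ with $\opt_c(Q)=1$ and $c^\transp x<1-\eta$. We reach a contradiction by finding $C\in\mathcal C^k(Q)$ with $\opt_c(C)\ge1-\eta$. Order the variables so that $c_1\ge\cdots\ge c_n$, and let $R$ consist of the last $r$ indices.

\smallskip
\noindent\textbf{Case 1}: $c(R)\le\eta$. Let $S:=\Z^{n-r}\times\R^r$ and $B:=\{y\in\R^n_+\mid c^\transp y\le1-\eta\}$. For $y\in B\cap S$ we have $c^\transp\lceil y\rceil<c^\transp y+c(R)\le1$, so $y\notin Q$. Since $B\cap S$ is compact, there are finitely many closed half-spaces $H_j\supseteq Q$ such that the sets $B\cap H_j$ have no common point in $S$. By Theorem~\ref{theo: mixed}, at most $(r+1)2^{n-r}$ of them suffice. These half-spaces define the required $C$.

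\smallskip
\noindent\textbf{Case 2}: $c(R)>\eta$. Then $c_i>8/n$ for all $i\notin R$. If $z\in\N^n$ and $c^\transp z<1$, the vector $v:=(z_1,\ldots,z_{n-r})$ therefore satisfies $\one^\transp v<n/8$. The number of such vectors $v$ is at most
$$\sum_{v\in\N^{n-r}}9^{\,n/8-\one^\transp v}=9^{n/8}(9/8)^{n-r}\le2^{3n/4}.$$
For each of them, the convex set $\{y\in\{v\}\times\R^r_+\mid c^\transp y<1\}$ has finitely many integer points, and none lies in $Q$. Argue as in Case~1, now with Theorem~\ref{theo: mixed} for $\Z^r$. This shows that at most $2^r$ valid inequalities of $Q$ exclude all these points. In total we use at most $2^{r+3n/4}\le2^{n-r}\le k$ inequalities, and they define a set $C$ with $\opt_c(C)\ge1$.
\end{proof}

\section{Conclusion}

The aggregation closures of covering sets converge at a rate controlled by the dimension alone. In the worst case, a constant gap requires $2^{\Theta(n)}$ aggregations, a gap tending to $1$ requires $2^{n-o(n)}$, and the integer hull itself requires exactly $2^n-n$. We have not removed the additive $1$ in Theorem~\ref{theo: gap}(iii). It enters only through the rounding step of Lemma~\ref{lem: cover}, and it remains open whether variables taking values above $1$ can push the limiting gap beyond $\alpha$.

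\end{document}
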